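\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{How Often Must an Adaptive SPRT Give the Less Effective
Treatment to Half of Its Patients?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two treatments have known response densities, $f_0$ (the better) and $f_1$, in
unknown order. They are compared by a Sequential Probability Ratio Test (SPRT)
with nominal level $\alpha$ and boundaries $\pm a$. Kundu, Jha and Bhandari
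proposed an allocation rule for this problem with a finite expected number of
inferior allocations. We ask how small any such rule can make the probability
$Q$ that at least half of the patients have received the inferior treatment
when the test stops. For their stopping rule, the optimum is
$\log Q=-\kappa a+(\gamma+o(1))\sqrt{a\log a}$, with explicit $\kappa<1$ and
$\gamma$, and an index rule attains it. An expansion of the same form holds for
the two-population SPRT, unless $\log\int f_0^2/f_1<2\int f_0\log(f_0/f_1)$,
which is exactly when $Q=O(\alpha)$ is possible. For normal responses the
optimal exponents for the two tests are $(\sqrt5-1)/2$ and $1$, whereas the
original rule, Feldman's rule and Thompson sampling reach at most
$(\sqrt2-1)/2$. For the two-population test we also find the optimal exponent
for every other share of the patients. Finally, a Brownian limit accounts for
the low probabilities of correct selection reported for the original procedure.
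\end{abstract}

\section{Introduction}\label{sec:1}

The SPRT of \citet{Wald} ends an experiment as soon as the evidence is strong
enough. When two treatments are compared, the same evidence can decide which of
them the next patient receives. \citet{RS} combined these two uses of the data
in order to reduce the number of patients on the inferior treatment while
keeping the error probabilities of the test.

When the two response densities are known up to their order, this number can be
kept finite in expectation. The myopic rule of \citet{Feldman} minimizes its
mean at every fixed horizon; see \citet{CLZ} for an extension and \citet{BPR}
for bounded regret under weaker knowledge. \citet{KJB}, henceforth KJB, proposed
a rule, Method $\M$, which consults only the treatment with the larger sample
size, and they stop by an SPRT on that sample. Later papers treat composite
hypotheses \citep{KJB2} and randomized allocation \citep{KDB}.

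The simulations of KJB contain a puzzle. At the nominal level $10^{-3}$, their
Table 1 reports probabilities of correct selection (PCS) of only $0.91$ to
$0.93$. They count an error whenever the test rejects the treatment that was
used most. Their figures thus suggest that the inferior treatment often
receives half of the patients or more, although its expected count is finite.
This leads us to ask whether a procedure can meet both of the following
requirements:
\begin{itemize}
\item The expected number of inferior allocations stays bounded as
$\alpha\to0$.
\item The probability $Q$ that the inferior treatment has received at least half
of the patients when the test stops is $O(\alpha)$.
\end{itemize}
If it cannot, what is the smallest possible $Q$?

Imbalance in the wrong direction is a well-known objection to adaptive trials.
It has been examined by simulation for particular designs \citep{TFW,RLLV}. The
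bandit literature gives tail bounds for regret at a deterministic horizon
\citep{SA,PA}. Here the horizon is the stopping time of the test. This matters,
because a run of good responses on the better treatment can end the trial before
an early imbalance is repaired. We know of no earlier lower bound on $Q$ that
covers all rules meeting the first requirement.

We prove such a bound (Theorem \ref{thm:lower}) and match it to two terms with
a new rule, Method $\M^*$ (Theorem \ref{thm:upper}). The two requirements are
never compatible under the stopping rule of KJB. Under the two-population SPRT
they are compatible exactly when the R\'enyi divergence of order two is less
than twice the Kullback--Leibler divergence. Theorem \ref{thm:share} gives the
optimal exponent for shares below one half. Theorem \ref{thm:old} shows that
Method $\M$, Feldman's rule and the rule of \citet{Thompson} all miss the optimum
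by a power of $\alpha$. The tools are classical: change of measure as in
\citet{LR}, exponential tilting, and maximal inequalities.

Section \ref{sec:2} fixes the model and defines the rules. Section \ref{sec:3}
contains the main results. Section \ref{sec:4} computes the error probability of
the KJB procedure and compares it with their simulations, and Section
\ref{sec:5} concludes. Unless stated otherwise, limits are taken as
$a\to\infty$ with the densities fixed.

\section{Preliminaries}\label{sec:2}

Let $\X=(X_m)$ and $\Y=(Y_m)$ be independent i.i.d.\ streams. Their densities are
$(f_0,f_1)$ under $H_0$ and $(f_1,f_0)$ under $H_1$, and $f_0$ is the better
density. We write $\Pb,\E$ for $H_0$ and $\Pb_1,\E_1$ for $H_1$. Put
\[
Z^X_m=\log\frac{f_0(X_m)}{f_1(X_m)},\qquad S^X_m=\sum_{k=1}^m Z^X_k,\qquad
\psi(p)=\log\int f_0^{\,p}f_1^{1-p},
\]
with $S^X_0=0$, and define $Z^Y_m$ and $S^Y_m$ in the same way.

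\begin{assumption}
The densities define distinct, mutually absolutely continuous laws, and $\psi$ is
finite on an open interval containing $[-1,2]$.
\end{assumption}

Discrete responses are allowed. The function $\psi$ is strictly convex, with
$\psi(0)=\psi(1)=0$, and
\[
\E e^{sZ^X_1}=e^{\psi(1+s)},\qquad \E e^{sZ^Y_1}=e^{\psi(s)}.
\]
Let $\eta=\psi'(1)$ and $\sigma^2=\psi''(1)$ be the mean and variance of $Z^X_1$.
Let $C=-\min\psi$ be the Chernoff information, and put $D=-2\psi(1/2)>0$. Strict
convexity gives
\begin{equation}\label{eq:order}
0<C<\eta<\psi(2),\qquad C<-\psi'(0)<\psi(-1).
\end{equation}
For $x\ge0$, the inequalities of Ville and Markov give
\begin{align}
\Pb(\inf\nolimits_m S^X_m\le -x)&\le e^{-x},&
\Pb(\sup\nolimits_m S^Y_m\ge x)&\le e^{-x},\label{eq:ville}\\
\Pb(S^X_m\le x)&\le e^{(x-mD)/2},&
\Pb(S^Y_m\ge -x)&\le e^{(x-mD)/2}.\label{eq:markov}
\end{align}

\subsection{Adaptive Sequential Procedure}

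An allocation rule chooses the next stream from the past data and independent
randomization. It may depend on $\alpha$, and we let it run on after the test
has stopped. We take all rules to be symmetric in the two streams. Any rule
becomes symmetric after a random relabelling of the streams, which replaces each
operating characteristic by its average over the two hypotheses.

After $n$ steps, let $N_{0,n}$ and $N_{1,n}$ be the numbers of observations from
$\X$ and $\Y$, and let $\F_n$ be the history. Given $\F_n$, the unused parts of
the streams have their original joint law. On $\F_n$,
\[
\log\frac{d\Pb}{d\Pb_1}=\Lambda_n:=S^X_{N_{0,n}}-S^Y_{N_{1,n}}.
\]
The \emph{leader} is the stream with the larger count. As in KJB, at a tie
$(m,m)$ the leader is named by a fair coin. There is one independent coin for
each $m$, and it is revealed only when that tie occurs.

Let $a=\log\{(1-\alpha)/\alpha\}$, so that $\alpha e^a\to1$. For $w\in\{0,1\}$,
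define
\[
L_n=(\text{current sum of the leader})-w\,(\text{current sum of the other stream}),
\]
and $T=\inf\{n\ge1:|L_n|\ge a\}$. The choice $w=0$ is the stopping rule of KJB.
The choice $w=1$ is the two-population SPRT, since then $|L_n|=|\Lambda_n|$. We
select the leader if $L_T\ge a$, and the other stream if $L_T\le-a$.

\begin{lemma}\label{lem:basic}
Under every rule, the inferior stream is selected with probability at most
$(2-w)e^{-a}$. There is a constant $c_1$, not depending on the rule, such that
$\Pb(T>c_1a)\le e^{-2a}$ for large $a$, and $T$ is almost surely finite.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:ville} if $w=0$, and from Ville's
inequality for the martingale $e^{-\Lambda_n}$ if $w=1$. Now suppose $T>n$. If
$w=0$, then $S^X_m<a$ or $S^Y_m>-a$ for some $m\in[n/2,n]$. If $w=1$, then
$S^X_i-S^Y_{n-i}<a$ for some $i\le n$. In both cases Markov's inequality, as in
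\eqref{eq:markov}, gives $\Pb(T>n)\le2(n+1)e^{a/2-nD/4}$.
\end{proof}

\subsection{Methods $\M$ and $\M^*$}

Method $\M$ starts with a stream chosen at random. It then samples the leader if
the leader's sum is positive and the other stream if it is negative, and it
tosses a coin if the sum is zero. Feldman's rule samples the stream with the
larger sum, with a coin for equality. Thompson sampling chooses $\Y$ with
probability $1/(1+e^{\Lambda_n})$.

To define the new rule, put $b(0)=0$ and
\[
b(x)=\sigma\sqrt{x}\,\bigl\{1+\sqrt{\log(ex)}\bigr\}\quad(x\ge1),\qquad
g(m)=\eta m-b(m).
\]
\textbf{Method $\M^*$.} When the counts are $(i,j)$:
\begin{enumerate}
\item[(i)] if $S^X_i-g(i)>S^Y_j-g(j)$, sample $\X$;
\item[(ii)] if $S^X_i-g(i)<S^Y_j-g(j)$, sample $\Y$;
\item[(iii)] in case of equality, toss a fair coin.
\end{enumerate}

\begin{Remark}
Ranking arms by their cumulative excess over a straight line is the idea of the
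satisficing rule of \citet{TT}, and $g=0$ gives Feldman's rule. The new feature
is the curve $g$. It has the slope of the better stream, and the allowance $b$
is, to first order, the smallest that keeps the expected number of inferior
allocations finite. The rule does not depend on $\alpha$ or $w$.
\end{Remark}

\section{Main Result}\label{sec:3}

For $r>0$ define
\[
B_r=\{N_{1,T}\ge rN_{0,T}\},\qquad Q_r=\Pb(B_r),\qquad Q=Q_1 .
\]
Thus $Q_r$ is the probability that the inferior treatment receives a share of at
least $r/(1+r)$. Throughout, either $w=0$ and $r=1$, or $w=1$ and $r>0$. Put
\[
h(s)=\psi(1+s)-r(1+ws)\eta,\qquad \kappa=\max\{s\in[0,1]:h(s)\le0\}.
\]
The function $h$ is strictly convex and $h(0)=-r\eta<0$. If $h(1)\ge0$, then
$\kappa$ is its unique positive zero, and we set
\[
\tau=\frac{r}{h'(\kappa)},\qquad \gamma=(1+w\kappa)\,\sigma\sqrt\tau .
\]
Since $r\eta=h(\kappa)-h(0)<\kappa h'(\kappa)$, we then have
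\begin{equation}\label{eq:tau}
0<\tau\eta<1 .
\end{equation}
If $w=0$, then $h(1)>0$ by \eqref{eq:order}, and hence $\kappa<1$.

\begin{theorem}[Lower bound for all rules]\label{thm:lower}
Consider any allocation rules, one for each $a$.
\begin{enumerate}
\item[(i)] If $\E(N_{1,T})=o(a)$, then $\log Q_r\ge-\kappa a+o(a)$.
\item[(ii)] If $\E(N_{1,T})=O(1)$ and $h(1)\ge0$, then
$\log Q_r\ge-\kappa a+(\gamma+o(1))\sqrt{a\log a}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality of Method $\M^*$]\label{thm:upper}
Under Method $\M^*$ the following hold.
\begin{enumerate}
\item[(i)] $\sup_n\E(N_{1,n})<\infty$ and $\E(T)\le a/\eta+O(1)$.
\item[(ii)] If $r\ge1$ and $h(1)\ge0$, then
$\log Q_r=-\kappa a+(\gamma+o(1))\sqrt{a\log a}$.
\item[(iii)] If $r\ge1$ and $h(1)<0$, then $Q_r\le(1+o(1))\alpha$.
\end{enumerate}
\end{theorem}

By part (i), the average sample number exceeds that of an SPRT on the better
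stream alone by at most a constant. This is the benchmark used by KJB. Taking
$r=1$ in the two theorems answers the question of the Introduction.

\begin{corollary}\label{cor:iff}
There are rules with $\E(N_{1,T})=O(1)$ and $Q=O(\alpha)$ if and only if $w=1$ and
\[
\log\int\frac{f_0^2}{f_1}<2\int f_0\log\frac{f_0}{f_1}.
\]
\end{corollary}

The reason for the lower bound is as follows. A rule with few inferior
allocations must stay with a stream that behaves like $f_0$. The inferior stream
imitates $f_0$ for $t$ steps with probability about $e^{-\eta t}$. If the better
stream then has an unusually good run, the test stops before the counts are
reversed. The most likely value of $t$ is about $\tau a$. The second term arises
because the rule must also tolerate downward fluctuations of the better stream
whose probability is much larger than $t^{-1/2}$.

\subsection{The Lower Bound}

The first lemma is the usual tilting argument for Cram\'er's theorem.

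\begin{lemma}\label{lem:tilt}
Fix $s\in(0,1]$ and write $G_d(z)=\Pb(S^X_d\ge z)$. If $d\to\infty$,
$\sqrt d=O(u)$, $u=o(d)$ and $z=d\psi'(1+s)+O(u)$, then
\[
\log G_d(z)\ge d\psi(1+s)-sz-O(u).
\]
\end{lemma}

\begin{proof}
Let $c^2/4$ bound $\psi''$ near $1+s$. Choose $s'=s+O(u/d)$ with
$d\psi'(1+s')=z+c\sqrt d$. Tilt each increment by $e^{s'Z}$. By Chebyshev's
inequality the tilted law gives the event $z\le S^X_d\le z+2c\sqrt d$
probability at least $3/4$. Hence
$G_d(z)\ge\frac34\exp\{d\psi(1+s')-s'(z+2c\sqrt d)\}$.
\end{proof}

The next lemma shows that no rule can protect itself against a good run of the
better stream.

\begin{lemma}\label{lem:race}
There is a constant $c_0>0$ with the following property. Under any rule, suppose
that at step $t$ the test has not stopped, the counts are $(i,j)$, the sums are
$(x,y)$, and $d=\lfloor j/r\rfloor-i\ge1$. Then
\[
\Pb(B_r\mid\F_t)\ge c_0\,G_d(a+wy-x).
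\]
\end{lemma}

\begin{proof}
Consider the event
\[
S^X_{i+d}\ge a+wy,\qquad S^X_m\ge S^X_{i+d}\ \ (m\ge i+d),\qquad
S^Y_m\le y\ \ (m\ge j).
\]
Its conditional probability is $2c_0G_d(a+wy-x)$, where
$2c_0=\Pb(\inf S^X_m\ge0)\,\Pb(\sup S^Y_m\le0)$. This constant is positive,
because $S^X$ has positive drift and $S^Y$ has negative drift. Suppose the event
occurs.

If $w=1$, the test stops at the latest when the count of $\X$ reaches $i+d$. Hence
$N_{0,T}\le j/r\le N_{1,T}/r$.

If $w=0$ and $r=1$, then $i<j=i+d$. If the test stops before the next tie, $B_1$
occurs. Otherwise the next tie is at $(m,m)$ for some $m\ge j$, and
$S^X_m\ge a$. With probability $1/2$ the coin names $\X$, and the test stops with
equal counts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By symmetry, $M:=\E(N_{1,T})=\E_1(N_{0,T})$. Assume first that $h(1)\ge0$. Let $u$
be an integer with $\sqrt a\le u=o(a)$, and let $0\le\beta=o(a)$. Both are chosen
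in Step 3. Put $t=\lfloor\tau(a-w\beta)\rfloor$ and $c=1+\eta+|\psi'(0)|$.

\emph{Step 1: behaviour under $H_1$.} Under $H_1$ the sum $S^Y$ has drift $\eta$.
Consider the events
\begin{align*}
E_1&=\{S^Y_{t-u}\le\eta(t-u)-\beta\},\\
E_2&=\{|S^X_k|\le cu\text{ and }S^Y_{t-u+k}-S^Y_{t-u}\le cu\text{ for all }k\le u\},\\
E_3&=\{|S^Y_k|<a-cu\text{ for all }k\le t\},\\
E_4&=\{N_{0,T}\le u\}.
\end{align*}
Kolmogorov's inequality gives $\Pb_1(E_2^c)=O(1/u)$ and, by \eqref{eq:tau},
$\Pb_1(E_3^c)=O(1/a)$. Also $\Pb_1(E_4^c)\le M/u$. On the intersection of the four
events, $|L_n|<a$ for every $n\le\min(t,T)$, so $T>t$. In the notation of Lemma
\ref{lem:race}, the intersection is therefore contained in
\[
A=\{T>t,\ i\le u,\ x\ge-cu,\ y\le\eta t-\beta+cu\}\in\F_t .
\]
Consequently
\begin{equation}\label{eq:A}
\Pb_1(A)\ge\Pb_1(E_1)-O\{(1+M)/u\}.
\end{equation}

\emph{Step 2: passage to $H_0$.} We have
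\[
\Pb(A)=\E_1(e^{x-y};A)\ge e^{-\eta t+\beta-2cu}\,\Pb_1(A).
\]
On $A$ we have $d=t/r+O(u)$ and, by the definitions of $t$ and $\tau$,
\[
a+wy-x\le z:=a+w(\eta t-\beta)+2cu=d\,\psi'(1+\kappa)+O(u).
\]
Since $\psi(1+\kappa)=r(1+w\kappa)\eta$, Lemma \ref{lem:tilt} gives
\[
\log G_d(z)\ge(1+w\kappa)\eta t-\kappa z-O(u)=\eta t-\kappa a+w\kappa\beta-O(u),
\]
uniformly on $A$. Lemma \ref{lem:race} now yields
\begin{equation}\label{eq:key}
\log Q_r\ge-\kappa a+(1+w\kappa)\beta+\log\Pb_1(A)-O(u).
\end{equation}

\emph{Step 3: choice of $u$ and $\beta$.} For (i), take $\beta=0$ and
$u=\lceil\sqrt{a(1+M)}\rceil$. Then $(1+M)/u\to0$ and $\Pb_1(E_1)\to1/2$, so
\eqref{eq:A} and \eqref{eq:key} give the claim.

For (ii), fix $\varepsilon\in(0,1)$ and take $u=\lceil\sqrt a\rceil$ and
$\beta=\sigma\sqrt{(1-\varepsilon)\tau a\log a}$. The Berry--Esseen theorem gives
\[
\Pb_1(E_1)\ge a^{-(1-\varepsilon)/2+o(1)}-O(a^{-1/2}).
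\]
By \eqref{eq:A}, $\Pb_1(A)\ge a^{-1/2}$ for large $a$. Insert this in
\eqref{eq:key} and let $\varepsilon\downarrow0$.

It remains to prove (i) when $h(1)<0$, so that $w=1$ and $\kappa=1$. Take
$u=\lceil\sqrt{a(1+M)}\rceil$ and a small constant $c'>0$. With
$\Pb_1$-probability tending to one, $N_{0,T}\le u$, $c'a\le T\le c_1a$, and the
first $c_1a$ increments of each stream have modulus at most $\sqrt a$. Here the
lower bound on $T$ follows from the law of large numbers for the absolute
increments. On this event $B_r$ occurs for large $a$, and
$\Lambda_T\ge-a-\sqrt a$. Hence $Q_r=\E_1(e^{\Lambda_T};B_r)\ge e^{-a+o(a)}$.
\end{proof}

\subsection{Inferior Allocations and Average Sample Number of Method $\M^*$}

The function $b$ increases and $b(m)/m$ decreases, so $b$ is subadditive on the
nonnegative integers. Also $c_2:=-\inf_m g(m)$ is finite.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
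Put $W_m=\eta m-S^X_m$ and $V=\sup_{m\ge0}\{W_m-b(m)\}$. We first show that
$\E(V)<\infty$. With $x_k=e^{\sqrt k}$,
\[
V\le\sum_{k\ge0}\Bigl(\max_{m\le x_{k+1}}W_m-b(x_k)\Bigr)^+,
\]
and every term is integrable. Let
$\Gamma(\theta)=\log\E e^{\theta W_1}=\sigma^2\theta^2/2+O(\theta^3)$. Integrating
Doob's inequality for $e^{\theta W_m}$ bounds the mean of the $k$th term by
\[
\theta^{-1}\exp\{x_{k+1}\Gamma(\theta)-\theta b(x_k)\}.
\]
For large $k$ take $\theta=b(x_k)/(\sigma^2x_k)$. Then $\theta^2x_k=O(\sqrt k)$,
$\theta^3x_k\to0$ and $x_{k+1}/x_k=1+O(k^{-1/2})$. The exponent is therefore
\[
-\frac{b(x_k)^2}{2\sigma^2x_k}+O(1)\le-\frac{\sqrt k}{2}-k^{1/4}+O(1).
\]
Since $\theta^{-1}\le\sigma e^{\sqrt k/2}$, the mean is $O(e^{-k^{1/4}})$, which is
summable.

The index of $\X$ never falls below $-V$. So $Y_{m+1}$ is drawn only if
$S^Y_m\ge g(m)-V\ge-c_2-V$. Write $N=\lim_nN_{1,n}$. By independence of the
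streams and \eqref{eq:markov},
\[
\E(N)\le\sum_{m\ge0}\E\min\{1,e^{(c_2+V-mD)/2}\}=O(1+\E V)<\infty .
\]

For $x>0$, let $\ell(x)$ be the last $m$ with $S^X_m<x$. The first passage of $S^X$
above $x$ has mean at most $x/\eta+O(1)$, by Wald's identity and the bound
$\E\{(Z_1^X)^2\}/\eta$ of \citet{Lorden} on the mean overshoot. After that
passage, the last visit below the level reached comes after a further time of
mean at most $\sum_m me^{-mD/2}$. Thus $\E\ell(x)\le x/\eta+O(1)$, uniformly in
$x$. Let $U=\sup_mS^Y_m\ge0$, which is independent of $\X$ and has mean at most
one by \eqref{eq:ville}. At any step $n>2N+\ell(a+U)$, the leader is $\X$ and
$L_n\ge a$. Hence $T\le2N+\ell(a+U)+1$, and the bound on $\E(T)$ follows.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii) and (iii)]
By Lemma \ref{lem:basic}, at a cost of $(2-w)e^{-a}+e^{-2a}$ we may assume that
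$\X$ is selected and $T\le c_1a$. Suppose $B_r$ occurs with final counts $(i,j)$,
so that $j\ge1$ and $i\le j/r$. Let $k\le i$ be the count of $\X$ when $Y_j$ was
drawn, and put $d=j-k$. Since $r\ge1$, we have $0\le i-k\le d/r$. The definition
of the rule and the subadditivity of $b$ give
\begin{equation}\label{eq:last}
S^Y_{j-1}-S^X_k\ge g(j-1)-g(k)\ge\eta(d-1)-b(d).
\end{equation}
Since $\X$ is selected, either
\begin{equation}\label{eq:stop}
S^X_i-wS^Y_j\ge a,
\end{equation}
or else $w=0$ and $S^Y_j\le-a$. There are $O(a^3)$ triples $(k,i,j)$. For a fixed
triple these conditions involve only sums of fixed length, and we bound their
probabilities separately.

If \eqref{eq:last} holds and $S^Y_j\le-a$, then $S^X_k+Z^Y_j\le-a+\eta+c_2$. Since
$\E e^{-S^X_k-Z^Y_j}=e^{\psi(-1)}$, this has probability $O(e^{-a})$.

Now let $p$ be the probability that \eqref{eq:last} and \eqref{eq:stop} both hold.
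Take $s>0$ with $(1-w)s\le1$ and with $\psi(1+s)$ and $\psi(-s)$ finite. Add $s$
times \eqref{eq:stop} to $1+ws$ times \eqref{eq:last}, exponentiate, and apply
Markov's inequality. The first $j-1$ increments of $\Y$ have coefficient one and
contribute $\psi(1)=0$. We obtain
\begin{align}
\log p&\le-sa+k\psi\bigl((1-w)s\bigr)+(i-k)\psi(1+s)+\psi(-ws)
-(1+ws)\{\eta(d-1)-b(d)\}\notag\\
&\le-sa+\frac dr\,h(s)+(1+ws)b(d)+O(1),\label{eq:chernoff}
\end{align}
because $\psi\le0$ on $[0,1]$ and $\psi(1+s)>0$.

Suppose $h(1)\ge0$, and fix $\varepsilon>0$. If $d\le(1+\varepsilon)\tau a$, take
$s=\kappa$ to get
\[
\log p\le-\kappa a+\bigl(\gamma\sqrt{1+\varepsilon}+o(1)\bigr)\sqrt{a\log a}.
\]
If $(1+\varepsilon)\tau a<d\le c_1a$, take $s=\kappa-\delta$. Since
$h'(\kappa)=r/\tau$, we can fix $\delta>0$ so small that
$(1+\varepsilon)\tau h(\kappa-\delta)/r\le-(1+\varepsilon/2)\delta$. Then
$\log p\le-\kappa a-\varepsilon\delta a/2+o(a)$. Summing over the triples and
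letting $\varepsilon\downarrow0$ gives the upper bound in (ii). The lower bound
follows from (i) and Theorem \ref{thm:lower}.

If $h(1)<0$, then $w=1$, and we may take $s>1$ with $h(s)<0$. By
\eqref{eq:chernoff}, $p=O(e^{-sa})$ uniformly in $d$. Hence
$Q_r\le e^{-a}+e^{-2a}+O(a^3e^{-sa})$, which proves (iii).
\end{proof}

\begin{Remark}
Let $w=1$, and replace $g(m)$ by $cm$ with $2c>\psi(2)$. The same calculation
gives $Q\le(1+o(1))\alpha$ for every pair of densities. The obstruction for the
two-population SPRT is thus caused by the limit on inferior allocations.
\end{Remark}

\begin{Remark}\label{rem:ties}
For $w=0$ it matters that $B_1$ includes equal counts. The test cannot see a good
run of the better stream until that stream has caught up, and Lemma
\ref{lem:race} uses a stop at that moment. For $w=1$, Theorem \ref{thm:lower} also
holds for the strict inequality $N_{1,T}>rN_{0,T}$: replace $d$ by $d-1$ in Lemma
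\ref{lem:race}.
\end{Remark}

\subsection{Shares Below One Half}

For $r<1$ there is a second obstruction, which arises when the two streams look
alike for a long time. Put
\[
\kappa^\circ=\max\{s\in[0,1]:(1-r)\psi(1+s)\le rD\}.
\]

\begin{theorem}[Optimal exponent for smaller shares]\label{thm:share}
Let $w=1$ and $0<r<1$.
\begin{enumerate}
\item[(i)] If $\E(N_{1,T})=o(a)$, then
$\log Q_r\ge-\min(\kappa,\kappa^\circ)\,a+o(a)$.
\item[(ii)] For each $s\in(0,\min(\kappa,\kappa^\circ))$ there is a rule, not
depending on $a$, with $\sup_n\E(N_{1,n})<\infty$ and $Q_r=O(a^3e^{-sa})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:lower} we may assume $s:=\kappa^\circ<1$, so that
$(1-r)\psi(1+s)=rD$. Put $\mu=\psi'(1/2)$ and $v=\psi'(1+s)$. Convexity gives
$v>\mu$, $D>\mu$ and $v\ge\psi(1+s)$. Hence $v/r\ge v+D>2\mu$, and so
\begin{equation}\label{eq:mu}
|\mu|<v/r-\mu .
\end{equation}
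Let $n_{\max}$ and $n_{\min}$ be the larger and the smaller count at step $n$.
Define
\[
q_n=v(n_{\max}/r-n_{\min})-\mu(n_{\max}-n_{\min}),\qquad
\nu=\min\{n:q_n\ge a\}.
\]
The sequence $q_n$ has bounded increments and lies between two positive multiples
of $n$. Thus $\nu$ lies between two positive multiples of $a$, and
$q_\nu=a+O(1)$.

Let $\Pb_*$ give both streams the density proportional to $\sqrt{f_0f_1}$. The
increments then have mean $\mu$, and $d\Pb/d\Pb_*=e^{(\Lambda_n-nD)/2}$ on $\F_n$.
By Kolmogorov's inequality, with $\Pb_*$-probability tending to one,
\begin{equation}\label{eq:fluid}
|\Lambda_n-\mu(N_{0,n}-N_{1,n})|\le a^{2/3}\qquad\text{for all }n\le\nu .
\end{equation}
Since $q_n\ge(v/r-\mu)(n_{\max}-n_{\min})$, \eqref{eq:mu} and \eqref{eq:fluid}
imply $T>\nu$ for large $a$.

Let $(i,j)$ be the counts at step $\nu$. By symmetry, the event that $j\ge i$ and
\eqref{eq:fluid} holds has $\Pb_*$-probability at least $1/2-o(1)$. On this event
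$d=\lfloor j/r\rfloor-i$ is of order $a$, and $a-\Lambda_\nu=vd+O(a^{2/3})$. By
Lemmas \ref{lem:tilt} and \ref{lem:race}, the logarithm of
$e^{(\Lambda_\nu-\nu D)/2}\,\Pb(B_r\mid\F_\nu)$ is at least
\begin{multline*}
\tfrac12(\Lambda_\nu-\nu D)+(j/r-i)\psi(1+s)-s(a-\Lambda_\nu)-O(a^{2/3})\\
=-sa+(j-i)\bigl\{\psi(1+s)-\psi(\tfrac12)-(s+\tfrac12)\mu\bigr\}-O(a^{2/3}).
\end{multline*}
The expression in braces is nonnegative by convexity. Taking the
$\Pb_*$-expectation gives $Q_r\ge e^{-sa+o(a)}$.

(ii) Put $\lambda=\psi(1+s)/r$, so that $\lambda<(1+s)\eta$ and
$(1-r)\lambda<D$. At counts $(i,j)$, with $\Lambda=S^X_i-S^Y_j$, call $\Y$
\emph{admissible} if
\begin{equation}\label{eq:adm}
s\Lambda+\lambda(j-ri)\le\max\bigl\{-\Lambda,\ \tfrac12\bigl((i+j)D-\Lambda\bigr)\bigr\}.
\end{equation}
Call $\X$ admissible if the same holds with $(j,i,-\Lambda)$ in place of
$(i,j,\Lambda)$. The two left sides add up to $(1-r)\lambda(i+j)$, and the two
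right sides to at least $(i+j)D$. So some stream is admissible. The rule samples
an admissible stream, and follows Feldman's rule when both are admissible.

If $\Y$ is sampled, then $\Lambda\le0$ or $\X$ is not admissible. In either case
$\Lambda\le ci$, where $c=\lambda/(1+s)<\eta$. Each pair of counts is visited at
most once. Hence, for small $\theta>0$,
\[
\sup_n\E(N_{1,n})\le\sum_{i,j\ge0}\Pb(S^X_i-S^Y_j\le ci)
\le\sum_{i,j\ge0}e^{i\{\psi(1-\theta)+\theta c\}+j\psi(\theta)}<\infty .
\]

Finally, fix a triple $(k,i,j)$ as in the proof of Theorem \ref{thm:upper}, with
$k\le i\le j/r$. Put $\Lambda'=S^X_k-S^Y_{j-1}$, and let $A$ be the event that
$\Y$ is admissible at $(k,j-1)$. We have
$(i-k)\psi(1+s)\le\lambda(j-1-rk)+\lambda$. By Markov's inequality and
\eqref{eq:adm},
\begin{align*}
\Pb(A,\ S^X_i-S^Y_j\ge a)
&\le e^{-sa+\psi(-s)+\lambda}\,\E\bigl(e^{s\Lambda'+\lambda(j-1-rk)};A\bigr)\\
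&\le e^{-sa+\psi(-s)+\lambda}\,\E\bigl(e^{-\Lambda'}+e^{\{(k+j-1)D-\Lambda'\}/2}\bigr)
=2e^{-sa+\psi(-s)+\lambda}.
\end{align*}
Sum over the $O(a^3)$ triples and use Lemma \ref{lem:basic}.
\end{proof}

\subsection{Comparison with Existing Rules}

By \eqref{eq:order}, there are unique $s_x,s_y\in(0,1)$ with
\[
\psi(1+s_x)=C,\qquad\psi(-s_y)=C .
\]
For $r=1$ we have $s_x<\kappa$, because $C<\eta$.

\begin{theorem}\label{thm:old}
For both stopping rules, Method $\M$, Feldman's rule and Thompson sampling satisfy
$\log Q\ge-s_xa+o(a)$.
\end{theorem}

\begin{proof}
Let $t=\lfloor a/\psi'(1+s_x)\rfloor$, and fix a small $\varepsilon>0$. Let $A$ be
the event that $S^Y_k\ge\varepsilon k$ for all $k\le t$ and
$S^Y_t\le2\varepsilon t$. A finite sequence with nonnegative sum has a cyclic
shift whose partial sums are all nonnegative (compare \citealp{Spitzer}). Applying
this to the $Z^Y_k-\varepsilon$, and then using Cram\'er's theorem, we get for
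large $a$
\[
\Pb(A)\ge t^{-1}\Pb(\varepsilon t\le S^Y_t\le2\varepsilon t)\ge e^{-tC-O(\varepsilon a)}.
\]
Given a stream in $A$, each of the three rules takes its first $t$ observations
from $\Y$ with probability at least $\prod_{k\ge0}(1+e^{-\varepsilon k})^{-1}>0$.
If the test stops during these steps, $B_1$ occurs. Otherwise Lemma
\ref{lem:race} gives $B_1$ a conditional probability of at least
\[
c_0G_t(a+2\varepsilon t)\ge e^{t\psi(1+s_x)-s_xa-O(\varepsilon a)},
\]
again by Cram\'er's theorem. Multiply the bounds and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Example}

Let $f_0$ and $f_1$ be normal with unit variance and means that differ by
$\Delta>0$. Then $\psi(p)=\Delta^2p(p-1)/2$, so $\eta=\Delta^2/2$,
$\sigma=\Delta$, $C=\Delta^2/8$ and $D=\Delta^2/4$. The optimal values of $\log Q$
do not depend on $\Delta$ in their first two terms:
\[
\log Q=
\begin{cases}
-\dfrac{\sqrt5-1}{2}\,a+\bigl((4/5)^{1/4}+o(1)\bigr)\sqrt{a\log a},&w=0,\\[8pt]
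-a+(2+o(1))\sqrt{a\log a},&w=1.
\end{cases}
\]
In contrast, $s_x=s_y=(\sqrt2-1)/2\approx0.207$. For $w=1$, the optimal exponent
of $Q_r$ is
\[
\frac12\Bigl(\sqrt{\frac{1+r}{1-r}}-1\Bigr)\quad\text{if }r\le\frac1{\sqrt2},
\qquad\qquad\min(r,1)\quad\text{if }r\ge\frac1{\sqrt2}.
\]

Normal responses lie exactly on the boundary in Corollary \ref{cor:iff}. For
Poisson responses with means $\lambda_0=q\lambda_1$ and $\lambda_1$,
\[
\psi(2)-2\eta=\lambda_0(q-q^{-1}-2\log q),
\]
which has the sign of $q-1$. With the two-population SPRT, the two requirements
of the Introduction can therefore be met if and only if the better treatment has
the smaller mean.

\section{Comparison with the Simulation Studies of KJB}\label{sec:4}

In this section we use Method $\M$ and $w=0$. KJB write $K_0$ for the hypothesis
that the leader has density $f_0$, and define a Type-I error as the rejection of
$K_0$ under $H_0$. Its probability is
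\[
R=\Pb(L_T\le-a).
\]
By \eqref{eq:ville}, the rejected leader is $\X$ with probability at most
$e^{-a}$. Thus $R\le Q+e^{-a}$.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(i)] Outside an event of probability at most $2e^{-a}$, $K_0$ is rejected
whenever there is an $m$ such that $S^X_m<0$, $S^Y_m\le-a$ and the $m$th coin
names $\Y$.
\item[(ii)] Outside an event of probability at most $e^{-a}$, rejection of $K_0$
implies that, for some $1\le m\le T$,
\begin{equation}\label{eq:M}
S^Y_m\le-a,\quad\text{and}\quad
\min(S^X_{m-1},S^X_m)\le0\ \text{ or }\ S^Y_{m-1}\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first stream to reach count $m$ is a leader with a negative sum, so the
other stream is sampled until the tie $(m,m)$. The test stops there at the
latest. It can have accepted $K_0$ only if $S^Y$ reaches $a$, or if $S^X$ reaches
$a$ and later becomes negative. By \eqref{eq:ville} and the strong Markov
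property, each event has probability at most $e^{-a}$.

(ii) We may assume that the leader at time $T$ is $\Y$, with count $m$. If $\X$
reached count $m$ first, then $\Y$ was sampled while $\X$ led with count $m$, so
$S^X_m\le0$. Otherwise $Y_m$ was drawn when the larger count was $m-1$. This
requires $S^Y_{m-1}\ge0$ or $S^X_{m-1}\le0$.
\end{proof}

\begin{theorem}[Error exponent of the KJB procedure]\label{thm:R}
$\log R=-s_ya+o(a)$.
\end{theorem}

\begin{proof}
Markov's inequality gives $\Pb(S^X_m\le0)\le e^{-mC}$ and
$\Pb(S^Y_m\le-a)\le e^{mC-s_ya}$. The last alternative in \eqref{eq:M} forces
$Z^Y_m\le-a$, which has probability $O(e^{-a})$. Summing over $m\le c_1a$ gives
$R=O(ae^{-s_ya})$.

For $m=\lfloor a/|\psi'(-s_y)|\rfloor$, Cram\'er's theorem shows that the two
Markov bounds are sharp up to factors $e^{o(a)}$. By Lemma \ref{lem:M}(i),
$R\ge e^{-s_ya+o(a)}-2e^{-a}$, and $s_y<1$.
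\end{proof}

For small normal effects there is a formula that is accurate at practical levels.

\begin{theorem}[Brownian limit]\label{thm:J}
In the normal example, for every fixed $a>0$,
$\limsup_{\Delta\to0}|R-J(a)|\le2e^{-a}$, where
\[
J(a)=\frac{e^{a/2}}{\pi}\int_0^\infty e^{-(a/\sqrt2)\cosh v}
\left\{\frac1{2\cosh(2v/3)-\sqrt3}-\frac1{\cosh2v}\right\}dv .
\]
\end{theorem}

\begin{proof}
Let $\xi$ and $\zeta$ be independent Brownian motions with unit drift and unit
variance, started at zero. With $\delta=\Delta^2/4$, we may take
$S^X_m=2\xi(m\delta)$ and $S^Y_m=-2\zeta(m\delta)$. Let $E$ be the event that
$(\xi,\zeta)$ hits the quadrant $\{x\le0,\ y\ge a/2\}$.

In \eqref{eq:M}, the time $(m-1)\delta$ is at most the later of the last zeros of
$\xi$ and $\zeta$, which is finite. By continuity of the paths, if \eqref{eq:M}
has a solution along a sequence $\delta\to0$, then $E$ occurs. Fatou's lemma gives
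$\limsup R\le\Pb(E)+e^{-a}$. Conversely, a path that hits the quadrant almost
surely enters its interior, by the strong Markov property and Blumenthal's law.
The number of grid times in the interior then tends to infinity, and each has
its own coin. Lemma \ref{lem:M}(i) gives $\liminf R\ge\Pb(E)-2e^{-a}$.

It remains to show that $\Pb(E)=J(a)$. Move the corner of the quadrant to the
origin, and measure angles clockwise from the positive $y$-axis. The complement
of the quadrant is a wedge of angle $\omega=3\pi/2$. The starting point has polar
coordinates $(a/2,\pi)$, and the drift vector has $(\sqrt2,\pi/4)$. If $\Xi$ is
the shifted process, then $(1-t)\Xi(t/(1-t))$, $0\le t<1$, is a Brownian bridge
between these two points. The wedge is invariant under scaling. So $1-\Pb(E)$ is
the ratio of the killed to the free transition density at time one. Between
$(\rho,\varphi)$ and $(\rho',\varphi')$ the killed density is
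\[
\frac2\omega\,e^{-(\rho^2+\rho'^2)/2}\sum_{n\ge1}I_{n\pi/\omega}(\rho\rho')
\sin\frac{n\pi\varphi}\omega\sin\frac{n\pi\varphi'}\omega ,
\]
where $I_\nu$ is the modified Bessel function (\citealp{BS}; see \citealp{GR} for
its use with a drift). With $z=a/\sqrt2$, this gives
\begin{equation}\label{eq:series}
1-\Pb(E)=\frac83\,e^{a/2}\sum_{n\ge1}I_{2n/3}(z)\sin\frac{2n\pi}3\sin\frac{n\pi}6 .
\end{equation}
Insert Schl\"afli's formula \citep[\S6.22]{Watson},
\[
\pi I_\nu(z)=\int_0^\pi e^{z\cos v}\cos(\nu v)\,dv
-\sin(\nu\pi)\int_0^\infty e^{-z\cosh v-\nu v}\,dv .
\]
The first integrals are proportional to the cosine coefficients of
$F(v)=e^{z\cos v}\mathbf 1_{\{v<\pi\}}$ on $[0,3\pi/2]$. Their contribution to
\eqref{eq:series} is $e^{a/2}\{F(3\pi/4)-F(5\pi/4)\}=1$. For the second integrals,
note that $\sin^2(2n\pi/3)$ is $0$ if $3$ divides $n$ and $3/4$ otherwise. Summing
geometric series gives
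\[
\sum_{n\ge1}\sin^2\frac{2n\pi}3\,\sin\frac{n\pi}6\,e^{-2nv/3}
=\frac38\left\{\frac1{2\cosh(2v/3)-\sqrt3}-\frac1{\cosh2v}\right\}.
\]
The coefficients are periodic with mean zero, so the partial sums are uniformly
bounded and we may integrate term by term. Hence $\Pb(E)=J(a)$.
\end{proof}

Table \ref{tab:1} compares $J(a)$, evaluated by the trapezoidal rule, with the
results of KJB for their smallest effect. No parameter is fitted. The differences
are within the Monte Carlo error of their $1000$ replications.

\begin{table}[h]
\centering
\caption{The Brownian limit and Table 1(a) of KJB, where $\Delta=0.1$.}
\label{tab:1}
\begin{tabular}{|l|ccccc|}
\hline
$\alpha$&$10^{-3}$&$5\times10^{-5}$&$10^{-5}$&$5\times10^{-6}$&$10^{-6}$\\ \hline
$1-\mathrm{PCS}$ reported by KJB&0.092&0.045&0.031&0.025&0.014\\
$J(a)$&0.095&0.045&0.030&0.026&0.018\\ \hline
\end{tabular}
\end{table}

\begin{Remark}
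KJB attribute the low PCS to a bounded loss of sample size. Theorem \ref{thm:R}
shows that the exponent itself changes. Their efficiency statement (their
Theorem 3.3) therefore fails if every rejection of $K_0$ counts as an error. If a
rejection selects the other treatment, as it does here, the error probability is
at most $2e^{-a}$, and $R$ measures imbalance. Under Method $\M^*$ the two
readings give the same exponent, since the proof of Theorem \ref{thm:upper} shows
that $\Pb(L_T\le-a)=O(a^3e^{-a})$ when $w=0$.
\end{Remark}

\section{Concluding Remarks}\label{sec:5}

Keeping the expected number of inferior allocations finite has a price in the
probability of imbalance at the end of an SPRT. We have determined that price and
given a rule that attains it, while controlling the selection error and keeping
the average sample number at most $a/\eta+O(1)$.

The optimality statements are asymptotic. The term of order $\sqrt{a\log a}$ is
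not small at conventional levels, and we do not claim that Method $\M^*$ is the
best choice there. The lower bounds concern trials that stop when the boundary is
crossed. Enrolling further patients on the selected treatment would lower $Q$,
but would spare nobody the inferior treatment. Composite hypotheses, more than
two treatments, and shares below one half under the stopping rule of KJB are not
treated here.

\begin{thebibliography}{99}\small
\bibitem[Ba\~nuelos and Smits(1997)]{BS} Ba\~nuelos, R. and Smits, R. G. (1997).
Brownian motion in cones. \emph{Probab. Theory Related Fields} 108, 299--319.
\bibitem[Bubeck et al.(2013)]{BPR} Bubeck, S., Perchet, V. and Rigollet, P.
(2013). Bounded regret in stochastic multi-armed bandits. \emph{Proc. COLT}.
\bibitem[Chen et al.(2022)]{CLZ} Chen, Z., Lin, Y. and Zhang, J. (2022). A
confirmation of a conjecture on the Feldman's two-armed bandit problem.
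arXiv:2206.00821.
\bibitem[Feldman(1962)]{Feldman} Feldman, D. (1962). Contributions to the
``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33, 847--856.
\bibitem[Garbit and Raschel(2014)]{GR} Garbit, R. and Raschel, K. (2014). On the
exit time from a cone for Brownian motion with drift. \emph{Electron. J. Probab.}
19, no. 63.
\bibitem[Kundu, Dey and Biswas(2026)]{KDB} Kundu, S., Dey, M. and Biswas, A.
(2026). Randomized adaptive sequential allocation and the limits of bounded
exposure to inferior treatments. arXiv:2611.02012.
\bibitem[Kundu, Jha and Bhandari(2025)]{KJB} Kundu, S., Jha, J. and Bhandari,
S. K. (2025). Adjusting SPRT for an asymptotically efficient procedure with
finite number of applications of less effective treatment. arXiv:2511.20061.
\bibitem[Kundu, Jha and Bhandari(2026)]{KJB2} Kundu, S., Jha, J. and Bhandari,
S. K. (2026). Some results on adaptive sequential testing rule on composite
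hypotheses. arXiv:2612.41808.
\bibitem[Lai and Robbins(1985)]{LR} Lai, T. L. and Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6,
4--22.
\bibitem[Lorden(1970)]{Lorden} Lorden, G. (1970). On excess over the boundary.
\emph{Ann. Math. Statist.} 41, 520--527.
\bibitem[Panda and Agrawal(2026)]{PA} Panda, S. and Agrawal, S. (2026). Regret
tail characterization of optimal bandit algorithms with generic rewards.
arXiv:2604.14876.
\bibitem[Robbins and Siegmund(1974)]{RS} Robbins, H. and Siegmund, D. (1974).
Sequential tests involving two populations. \emph{J. Amer. Statist. Assoc.} 69,
132--139.
\bibitem[Robertson et al.(2023)]{RLLV} Robertson, D. S., Lee, K. M.,
L\'opez-Kolkovska, B. C. and Villar, S. S. (2023). Response-adaptive
randomization in clinical trials: from myths to practical considerations.
\emph{Statist. Sci.} 38, 185--208.
\bibitem[Salomon and Audibert(2011)]{SA} Salomon, A. and Audibert, J.-Y. (2011).
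Robustness of anytime bandit policies. arXiv:1107.4506.
\bibitem[Spitzer(1956)]{Spitzer} Spitzer, F. (1956). A combinatorial lemma and
its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82,
323--339.
\bibitem[Tamatsukuri and Takahashi(2019)]{TT} Tamatsukuri, A. and Takahashi, T.
(2019). Guaranteed satisficing and finite regret: analysis of a cognitive
satisficing value function. \emph{BioSystems} 180, 46--53.
\bibitem[Thall et al.(2015)]{TFW} Thall, P., Fox, P. and Wathen, J. (2015).
Statistical controversies in clinical research: scientific and ethical problems
with adaptive randomization in comparative clinical trials. \emph{Ann. Oncol.}
26, 1621--1628.
\bibitem[Thompson(1933)]{Thompson} Thompson, W. R. (1933). On the likelihood that
one unknown probability exceeds another in view of the evidence of two samples.
\emph{Biometrika} 25, 285--294.
\bibitem[Wald(1947)]{Wald} Wald, A. (1947). \emph{Sequential Analysis}. Wiley.
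\bibitem[Watson(1944)]{Watson} Watson, G. N. (1944). \emph{A Treatise on the
Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\end{thebibliography}

\end{document}
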